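\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CH}{\mathcal{CH}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof That Large Lasso Models Are Inaccessible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sepehri and Harris \cite{SH} showed that, for a wide enough random design with iid symmetric entries, a signed model whose size is a fraction $\kappa>1/2$ of the number of observations is with high probability \textit{inaccessible}: no response vector makes the lasso select it. Their proof rests on the upper bound theorem for polytopes and on asymptotics for the face numbers of cyclic polytopes. We give a short proof that needs neither. Counting the accessible models in two ways bounds the ratio between the numbers of models of adjacent sizes, and this shows that the accessible fraction decays geometrically. The same argument lowers the required number of variables by a factor of at least two.
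\end{abstract}

\tableofcontents

\section{Introduction}
The lasso \cite{T96} is often used to decide which variables belong in a regression, and with which signs. When there are more variables than observations, the design matrix excludes some answers before any response has been observed. Sepehri and Harris \cite{SH} identified the remaining answers with the faces of a polytope, and proved that they form a vanishing fraction of the large models.

Their argument estimates this fraction directly. It bounds the numerator by McMullen's upper bound theorem \cite{McM}, inserts the formula for the face numbers of a cyclic polytope, locates the largest term of that formula, and applies Stirling's approximation. This leaves a transcendental inequality in two variables to be checked.

In this paper, we will instead ask how the fraction changes when one variable is added. Above half the number of observations, an accessible model has on average only a limited number of accessible extensions, however many variables are on offer. We will prove this from scratch, using only the KKT conditions for linear and convex quadratic programs, and the theorem will follow at once.

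We use the notation of \cite{SH}. Given $X_0\in\R^{n\times p}$ and $\lambda>0$, the lasso minimizes $\frac12\|y-X_0\beta_0\|_2^2+\lambda\|\beta_0\|_1$ over $\beta_0\in\R^p$. Splitting $\beta_0$ into positive and negative parts turns this into
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^{2p},\ \beta\ge0}\ \frac12\|y-X\beta\|_2^2+\lambda 1^T\beta,
\qquad X=(X_0,\,-X_0),
\end{equation}
where $1$ is a vector of ones and vector inequalities are read coordinatewise. Write $x_1,\dots,x_{2p}$ for the columns of $X$, and $X_S$ for the submatrix with columns indexed by $S$.

As in \cite{SH}, we assume that \eqref{eq:lasso} has a unique solution $\beta(y)$ for every $y\in\R^n$. This is true for Lebesgue almost every $X_0$ \cite{T13}. Designs for which it fails are treated in a remark at the end of Section~\ref{sec:inconsistency}.

A \textit{signed model} is a set $S\subset\{1,\dots,2p\}$ containing no pair $\{j,j+p\}$, so there are $2^k\binom pk$ signed models of size $k$. The support of a solution of \eqref{eq:lasso} is always a signed model, since lowering $\beta_j$ and $\beta_{j+p}$ together preserves the fit and reduces the penalty. Put
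\[
A_S=\{y\in\R^n:\ \supp(\beta(y))=S\},
\]
and call $S$ \textit{accessible} when $A_S\ne\emptyset$.

\section{Geometry of the accessible models}
The facts in this section are known \cite{TT,SH,ST}, and we derive them directly from the optimality conditions. For $S\subset\{1,\dots,2p\}$, let
\[
F_S=\{u\in\R^n:\ X^Tu\le\lambda1,\ \ x_j^Tu=\lambda\text{ for all }j\in S\}.
\]

\begin{lemma}[Certifying Accessibility]\label{lem:kkt}
A set $S$ is accessible if and only if $F_S\ne\emptyset$. In that case every subset of $S$ is accessible, and the columns of $X_S$ are linearly independent.
\end{lemma}
\begin{proof}
By the KKT conditions, a vector $\beta\ge0$ with support $S$ solves \eqref{eq:lasso} exactly when $y-X\beta\in F_S$. Some $y$ achieves this if and only if $F_S\ne\emptyset$. Shrinking $S$ enlarges $F_S$, which gives the claim about subsets.

Now let $\beta$ be a solution with support $S$, let $u\in F_S$, and suppose that $Xh=0$ with $h$ supported in $S$. Then $\lambda1^Th=u^TXh=0$, so $\beta+th$ is also a solution for small $t>0$. Uniqueness forces $h=0$.
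\end{proof}

Lemma~\ref{lem:kkt} is all that we will need from this section. For completeness, we note that it also yields the description in \cite[Theorem 2.1]{SH} of the accessible models in terms of $\CH(X)$, the convex hull of the columns of $X$. We count the empty face as proper.

\begin{theorem}[Accessible Models as Faces]
A set $S$ is accessible if and only if the columns of $X_S$ are the vertices of a proper face of $\CH(X)$.
\end{theorem}
\begin{proof}
By symmetry the origin lies in the relative interior of $\CH(X)$, so the proper faces are the sets $\{x\in\CH(X):x^Tu=\lambda\}$ with $X^Tu\le\lambda1$. If the columns of $X_S$ lie in such a face, then $u\in F_S$.

Conversely, let $u\in F_S$ and $T=\{j:x_j^Tu=\lambda\}$. The columns of $X_T$ are independent by Lemma~\ref{lem:kkt}, so some $v$ has $x_j^Tv=0$ on $S$ and $x_j^Tv=-1$ on $T\setminus S$. For small $t>0$ we have $X^T(u+tv)\le\lambda1$, with equality exactly on $S$. The corresponding face is the simplex whose vertices are the columns of $X_S$.
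\end{proof}

\section{Bounding the growth in the number of accessible models}
Let $N_k$ be the number of accessible models of size $k$. To compare $N_k$ with $N_{k-1}$, we use a classical device from polytope theory: assign each face to its highest vertex in a generic direction, and then reverse the direction. This is the dual form of McMullen's shelling count \cite{McM}, and it appears in \cite{Kho,Kal,Sei}.

Let $r\le n$ be the rank of $X$, and call an accessible model \textit{full} if it has size $r$. Fix a vector $c$ in the column space of $X$ that is not in the span of any set of fewer than $r$ columns. This only excludes finitely many proper subspaces. The columns of a full model $V$ form a basis of the column space, so there is a unique expansion
\[
c=\sum_{j\in V}c^V_jx_j,
\]
and none of its coefficients is zero. Split $V$ into
\[
V^+=\{j\in V:c_j^V>0\},\qquad V^-=\{j\in V:c_j^V<0\}.
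\]

\begin{lemma}[Unique Completion]\label{lem:completion}
For every accessible $S$ there is exactly one full model $V\supset S$ with $V\setminus S\subset V^+$.
\end{lemma}
\begin{proof}
Consider the linear program of maximizing $c^Tu$ over $F_S$. It is feasible, and its objective is bounded, because $c$ is a combination of the columns and $|x_j^Tu|\le\lambda$ on $F_S$. Take a maximizer $u$ and put $V=\{j:x_j^Tu=\lambda\}$, an accessible model containing $S$. The KKT conditions express $c$ as a combination of the columns of $X_V$ with nonnegative coefficients on $V\setminus S$. The choice of $c$ gives $|V|\ge r$, and Lemma~\ref{lem:kkt} gives $|V|\le r$. Thus $V$ is full and $V\setminus S\subset V^+$.

Suppose $W$ is another such model, and take $w\in F_W\subset F_S$. Then
\[
0\ge c^T(w-u)=\sum_{j\in W\setminus S}c_j^W(\lambda-x_j^Tu).
\]
In each term $c_j^W>0$ and $\lambda-x_j^Tu\ge0$, so $x_j^Tu=\lambda$ throughout $W$. Hence $W\subset V$, and the two sets have the same size.
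\end{proof}

The next inequality is a form of Nikulin's bound on the average number of facets of a face of a simple polytope \cite{Nik}; see also \cite{Kho} and \cite[Theorem 2.7]{Tim}. The case we need follows from a single identity.

\begin{theorem}[Adjacent Sizes]\label{thm:ratio}
For $n/2<k\le n$,
\[
(2k-n)\,N_k\le2(n-k+1)\,N_{k-1}.
\]
\end{theorem}
\begin{proof}
If $k>r$ then $N_k=0$, so suppose that $m=r-k\ge0$. For a full model $V$ write $a=|V^+|$ and $b=|V^-|$, so that $a+b=r$.

By Lemmas~\ref{lem:kkt} and~\ref{lem:completion}, choosing a full model $V$ and deleting a subset of $V^+$ lists the accessible models, each exactly once. Replacing $c$ by $-c$ shows that the same is true with $V^-$. Adding the two counts gives
\[
2N_k=\sum_{V\text{ full}}\left[\binom am+\binom bm\right],\qquad
2N_{k-1}=\sum_{V\text{ full}}\left[\binom a{m+1}+\binom b{m+1}\right].
\]
Now
\[
(m+1)\binom a{m+1}=(a-m)\binom am=\left(k-\frac r2+\frac{a-b}2\right)\binom am,
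\]
and likewise with $a$ and $b$ exchanged. Summing over $V$, we obtain
\[
2(r-k+1)N_{k-1}=(2k-r)N_k+\frac12\sum_{V\text{ full}}(a-b)\left[\binom am-\binom bm\right].
\]
Every term of the last sum is nonnegative, since $\binom am$ is nondecreasing in $a$. As $r\le n$, the result follows.
\end{proof}

The quantity $kN_k/N_{k-1}$ is the average number of ways to add a signed variable to an accessible model of size $k-1$ and remain accessible. Theorem~\ref{thm:ratio} bounds it independently of $p$, while the number of candidates, $2(p-k+1)$, grows with $p$.

\section{Inconsistency of model selection}\label{sec:inconsistency}
We now let $n\to\infty$, with $p=p_n$ variables and a fixed signed model $S_n$ of size $k_n$ for each $n$, where $p_n/n\to\rho$ and $k_n/n\to\kappa$.

\begin{theorem}\label{thm:main}
Let the entries of $X_0$ be iid from a symmetric distribution, which may depend on $n$. Suppose that $\kappa>1$, or that
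\begin{equation}\label{eq:range}
\frac12<\kappa\le1\qquad\text{and}\qquad\rho>\frac{\kappa^2}{2\kappa-1}.
\end{equation}
Then there is $\gamma=\gamma(\rho,\kappa)>0$ such that $P(A_{S_n}\ne\emptyset)\le e^{-\gamma n}$ for all large $n$.
\end{theorem}
\begin{proof}
No model of size greater than $n$ is accessible, which settles the case $\kappa>1$. So assume \eqref{eq:range}, and note that it implies $\rho>1\ge\kappa$. Let
\[
q_k=\frac{N_k}{2^k\binom pk}\le1
\]
be the accessible fraction of the signed models of size $k$. For $n/2<k\le n\le p$, Theorem~\ref{thm:ratio} reads
\begin{equation}\label{eq:step}
q_k\le\frac{k(n-k+1)}{(2k-n)(p-k+1)}\,q_{k-1}.
\end{equation}
As $n\to\infty$ and $k/n\to\kappa$, the factor in \eqref{eq:step} tends to
\[
\frac{\kappa(1-\kappa)}{(2\kappa-1)(\rho-\kappa)}
=1-\frac{(2\kappa-1)\rho-\kappa^2}{(2\kappa-1)(\rho-\kappa)}<1.
\]
By continuity there are $\theta\in(0,1)$ and $\eta>0$, depending only on $\rho$ and $\kappa$, such that for all large $n$ we have $q_k\le\theta q_{k-1}$ whenever $k_n-2\eta n\le k\le k_n$. (For $k>n$ this holds because $q_k=0$.) Applying this $\lceil\eta n\rceil$ times gives, uniformly over designs,
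\begin{equation}\label{eq:decay}
q_k\le\theta^{\eta n}=:e^{-\gamma n}\qquad\text{for }k_n-\eta n\le k\le k_n.
\end{equation}

Finally, permuting the columns of $X_0$ and changing their signs preserves its distribution, and these operations act transitively on the signed models of a given size. Thus every signed model $S$ satisfies
\begin{equation}\label{eq:symmetry}
P(A_S\ne\emptyset)=\E\,q_{|S|},
\end{equation}
and we conclude by taking $S=S_n$.
\end{proof}

This contains \cite[Theorem 4.1]{SH}, which gives $P(A_{S_n}=\emptyset)\to1$ when $\kappa>1/2$ and $\rho>2\kappa/(2\kappa-1)$. For $\kappa\le1$, that threshold is $2/\kappa\ge2$ times the one in \eqref{eq:range}. At $\kappa=3/4$, for example, the requirement $\rho>3$ becomes $\rho>9/8$.

Sepehri and Harris also exclude every model that differs from $S_n$ in fewer than $\epsilon n/\log n$ places \cite[Corollary 4.1]{SH}. Since accessibility passes to subsets, it is enough to exclude the large subsets of $S_n$, and the logarithm can be dropped.

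\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\epsilon=\epsilon(\rho,\kappa)>0$ such that, with probability tending to one, every accessible model $T$ has $|S_n\setminus T|>\epsilon n$.
\end{corollary}
\begin{proof}
If $\kappa>1$, use $|S_n\setminus T|\ge k_n-n$. Otherwise let $0<\epsilon\le\min(\eta,1/2)$ and $t=\lfloor\epsilon n\rfloor$. If $T$ is accessible and $|S_n\setminus T|\le t$, then $S_n\cap T$ has an accessible subset of size $k_n-t$. By \eqref{eq:decay} and \eqref{eq:symmetry}, for large $n$ the probability that $S_n$ has such a subset is at most
\[
\binom{k_n}{t}e^{-\gamma n}\le\binom{2n}{t}e^{-\gamma n}\le\left(\frac{2e}{\epsilon}\right)^{\epsilon n}e^{-\gamma n}.
\]
This tends to zero once $\epsilon\log(2e/\epsilon)<\gamma$.
\end{proof}

\textit{Remark.} If the distribution of the entries has atoms, the uniqueness assumption made here and in \cite{SH} may fail. Theorem~\ref{thm:main} remains true without it, with $A_S$ defined as the set of $y$ at which \eqref{eq:lasso} has exactly one solution and that solution has support $S$.

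To see this, let $X_0$ be arbitrary and let $\beta$ be such a solution. Then $Xh\ne0$ for every $h$ in the compact set
\[
\{h\in\R^{2p}:\ \|h\|_2=1,\ \ 1^Th\le0,\ \ h_j\ge0\text{ for }j\notin S\},
\]
since otherwise $\beta+th$ would be a second solution for small $t>0$. By compactness, the same holds for $X'=(X_0',-X_0')$ whenever $X_0'$ is close enough to $X_0$. Consequently $\beta$ minimizes $\lambda1^Tz$ subject to $X'z=X'\beta$ and $z\ge0$. A Lagrange multiplier $u$ for this linear program satisfies $(X')^Tu\le\lambda1$, with equality on $S$.

There are finitely many $S$, and almost every design satisfies the uniqueness assumption, so one such design $X_0'$ serves for all of them. By Lemma~\ref{lem:kkt}, every model accessible for $X_0$ is accessible for $X_0'$. Hence \eqref{eq:decay} holds for $X_0$ as well, and \eqref{eq:symmetry} is unchanged.

\section{Discussion}
We have shown that the inconsistency theorem of \cite{SH} follows from a comparison of adjacent model sizes, with no estimate of any single $N_k$. Lemma~\ref{lem:completion} and Theorem~\ref{thm:ratio} are classical polytope facts, which we have proved in the language of the lasso. Nikulin \cite{Nik} and Khovanskii \cite{Kho} used such inequalities to study hyperbolic reflection groups. Our contribution is to use one in place of the upper bound theorem, and to obtain the range \eqref{eq:range} from it. Of McMullen's proof \cite{McM}, only the counterpart of the opening count remains; the inequalities for vertex links and the comparison with cyclic polytopes are not needed.

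Randomness enters only through \eqref{eq:symmetry}. Theorem~\ref{thm:main} therefore holds for every random design whose law is invariant under signed permutations of the columns. It also holds for every fixed design, if the true model is drawn uniformly from those of size $k_n$. Since changing $\lambda$ only rescales the sets $F_S$, these conclusions apply to all values of $\lambda$ simultaneously.

For Gaussian designs, the transition in the accessible fraction is described by Donoho and Tanner \cite{DT}, and for large $\rho$ it occurs well below $\kappa=1/2$. The range \eqref{eq:range} is thus not sharp for that ensemble, but it requires no assumption on moments or tails. In the opposite direction, Leroux \cite{Ler} gives distribution-free conditions under which most small subsets of a random sample do span faces of its convex hull.

\end{document}
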